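# Compact Near-Exact Relaxations for Separable Covering Sets with Bounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal disjunctions describe the convex hull of a bilinear covering set over the non-negative orthant, but the resulting relaxations can be arbitrarily weak when the variables have upper bounds. We show that, for every fixed $\varepsilon>0$, the bounded set has a polynomial-size linear extended relaxation that attains at least $1-\varepsilon$ times the minimum of every non-negative linear objective. The relaxation is constructed in polynomial time and does not depend on the objective. The result extends to a fixed number of mixed-integer polynomial covering constraints that separate over common blocks of bounded dimension. It includes the minimum knapsack problem, for which the best construction known to us has quasi-polynomial size and gap $2+\varepsilon$. For one covering constraint whose interaction graph has bounded treewidth, we also construct a semidefinite relaxation whose size is polynomial in both the input length and $1/\varepsilon$. The main tool is a randomized procedure for comparing two bit strings whose error bound remains valid at fractional points of the relaxation.

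## 1 Introduction and Motivation

Branch-and-bound algorithms for nonconvex problems rely on convex relaxations of individual constraints over boxes. Such a relaxation is intersected with many others, so it should be strong in many directions at once. It should also be small. Tawarmalani, Richard, and Chung [20] showed that both goals can be met for covering constraints such as $\sum_i x_iy_i\ge r$ over the non-negative orthant. In that setting, the closed convex hull is generated by points at which a single block of variables meets the whole demand.

Upper bounds destroy this property. Theorem 3.7 of [20] gives a relaxation over a box that is at least as tight as the standard factorable one, but it has no approximation guarantee. To see the difficulty, let $0<\eta<1$ and consider
$$S=\{(x,y)\in[0,1]^2\times[0,1]^2\mid x_1y_1+x_2y_2\ge 1+\eta\}.$$
The relaxation of [20] is
$$\sum_{i=1}^2\min\left\{\sqrt{(1+\eta)x_iy_i},\;x_i,\;y_i\right\}\ge 1+\eta .$$
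It contains the point with $x_1=y_1=1$ and $x_2=y_2=\eta$, at which $x_2+y_2=2\eta$. The minimum of $x_2+y_2$ over $S$ is $2\sqrt\eta$, so the ratio is unbounded. The missing inequality, $\sqrt{x_2y_2}\ge\sqrt\eta$, uses the demand that remains after the first block is saturated. With $n$ blocks, there can be exponentially many residual demands.

In this paper, we show that a formulation of polynomial size can account for all of them, up to any fixed relative error. We prove two results for polynomial covering sets over a box, with continuous or integer variables and non-negative objectives.

1. If a fixed number of constraints separate over common blocks of bounded dimension, then for fixed $\varepsilon$ a polynomial-size linear relaxation has relative error at most $\varepsilon$.
2. If there is one constraint and its interaction graph has bounded treewidth, then a semidefinite relaxation achieves this error with size polynomial in the input length and $1/\varepsilon$.

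In both cases, one relaxation serves all non-negative objectives, and it is compared with the optimum over exactly feasible points.

Earlier work meets only some of these requirements. The convex hull of one quadratic constraint over a polytope is second-order cone representable, but the construction has exponential size; see Santana and Dey [18]. Gu, Dey, and Richard [13] obtain a constant factor for bilinear sets whose coefficients form a minimal cover. Bienstock and Muñoz [6] give compact formulations under bounded treewidth, but allow small violations of the constraints. The example shows that such violations can change the optimum by an arbitrary factor.

The question is already difficult for one linear covering constraint in binary variables, the minimum knapsack problem. Compact approximate formulations for knapsack sets were asked for by Van Vyve and Wolsey [21], and Bienstock [4] gave one of size $n^{O(1/\varepsilon)}$ for maximization. For minimization, the knapsack cover inequalities of Carr et al. [8] give gap $2$ but are exponentially many. The covering formulations of Bienstock and McClosky [5] and Pritchard [17] depend on the objective. The closest result to ours is that of Bazzi, Fiorini, Huang, and Svensson [3], who obtain gap $2+\varepsilon$ with size $\varepsilon^{-O(1)}n^{O(\log n)}$. To our knowledge, no objective-independent linear formulation of polynomial size was known to achieve any constant gap.

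From [3] we take the idea of finding, through a Karchmer–Wigderson game [14], an item that belongs to a feasible solution but not to a given infeasible one. Their quasi-polynomial size comes from monotone circuits for threshold functions with large weights. We avoid these circuits by first locating the heaviest item on which the two solutions differ. Randomized methods for this task are classical. Our contribution is an error analysis that holds at fractional points of a small relaxation, together with the reductions that lead from it to relative error $\varepsilon$.

In Section 2, we develop the comparison tool. In Section 3, we apply it to discrete covering sets. In Section 4, we treat polynomial covering sets over a box. We conclude in Section 5.

## 2 Locating Differences in Locally Consistent Relaxations

In this section, we first describe the relaxations that we use. They are Sherali–Adams [19] and Lasserre [15] relaxations, applied after suitable auxiliary variables have been introduced. We then state and prove the comparison theorem.

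Let $F$ be a finite nonempty set of solutions. A *quantity* is a named function on $F$ with a specified finite range. A *window* is a set of quantities together with a list of allowed joint values, which must include all those attained on $F$. Every quantity belongs to some window. The *size* of a system of windows is the total length of its lists. A set of quantities has *width* at most $k$ if $k$ windows cover it.

**Definition 2.1.** *A point $\mu$ of $\mathrm{LP}_K$ assigns to each collection of at most $K$ windows a probability distribution on the joint values allowed by these windows. Any two of the distributions must agree on their common quantities.*

*A function on the product of the ranges has degree at most $k$ if it is a sum of functions that each depend on a set of width at most $k$. For degree at most $K$, its expectation $\mathbb E_\mu$ is computed term by term. The set $\mathrm{SDP}_K$ consists of the points of $\mathrm{LP}_K$ with $\mathbb E_\mu[g^2]\ge0$ for every $g$ of degree at most $K/2$.*

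The expectation does not depend on the decomposition. This follows by expanding in products of indicator functions, omitting one reference value for each quantity. For a system of size $T$, both relaxations can be written down in time $T^{O(K)}$, the second using one linear matrix inequality. Each element of $F$ gives a point of both.

A fractional point need not come from a distribution on $F$. Nevertheless, it has the following properties.

**(P1)** Conditioning on the values of a set of width $k$ maps $\mathrm{LP}_K$ to $\mathrm{LP}_{K-k}$ and $\mathrm{SDP}_K$ to $\mathrm{SDP}_{K-2k}$.

**(P2)** An *inspection* is a procedure that reads quantities one at a time, choosing each from the earlier answers and its own random seed. Its width is the largest width of a set that it can read. If this is less than $K$, its outcomes have probabilities that sum to one, and the values read violate no window. Averaging the conditioned points over the outcomes returns $\mu$, at a lower level. For a fixed seed, the probability of an outcome depends only on the values read, and not on their order.

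**(P3)** If $\mu\in\mathrm{SDP}_K$ and $g$ has degree $k$, then $f\mapsto\mathbb E_\mu[fg^2]$ is a non-negative multiple of a point of $\mathrm{LP}_{\lfloor K/2\rfloor-k}$. Indeed, $\mathbb E_\mu[\mathbf 1_Ag^2]=\mathbb E_\mu[(\mathbf 1_Ag)^2]\ge0$ for each event $A$ of that width.

Inspections are used only in the analysis. They may depend on the objective, but the windows may not. Throughout, $K$ is a sufficiently large absolute multiple of the total width of the inspections under discussion.

**Theorem 2.2.** *Let $\ell\ge4$, and let $x$ be a string of at most $2^\ell$ binary quantities. Consider either*

*(a) $\mathrm{LP}_K$ with $\delta=1/\ell$, or*

*(b) $\mathrm{SDP}_K$ with $\delta=2^{-\ell}$.*

*In time $2^{O(\ell)}$ one can add windows such that, for every fixed binary string $y$, there is an inspection $\mathrm{FIRST}(y)$ of width $O(1)$ with the following properties. It returns an index $j$ or $j=\infty$. If $j$ is finite, it has read $x_j$ and found $x_j\ne y_j$. At every point of the relaxation at which $x_i\ne y_i$ has probability one,*
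$$\Pr[j>i]\le\delta. \tag{1}$$

Before giving the proof, we explain the obstacle. The usual analysis of a fingerprint fixes the whole string $x$. A fractional point has no joint distribution on that string. We therefore use a fingerprint that can be analyzed $O(\ell)$ bits at a time, in the manner of the sum-check protocol [16]. We combine it with a form of the noisy binary search of Feige et al. [9] and, for (b), with expander walks [2].

*Proof.* Write $v=x\oplus y$, padded with zeros where needed. All new quantities are parities of $x$, named by their supports. Since $y$ is fixed, reading a parity of $x$ amounts to reading the same parity of $v$. Each new window consists of $O(\ell)$ parities and allows exactly the values that satisfy all linear dependencies among them.

We begin with a search on a string of length $2^a$. A *test of length $p$* reads 30 parities supported on the first $p$ positions. It is *silent* if they all vanish. The *walk* takes $s\ge3a$ steps on the tree of dyadic intervals, starting from $(0,2^a]$. At $(p,q]$, it performs tests of lengths $p$ and $\lceil(p+q)/2\rceil$.

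- If the first test is not silent, it moves to the parent.
- Otherwise, it moves to the right child if the second test is silent, and to the left child if not. At a leaf, it stays in place.

If all tests are silent, the walk returns $\infty$. Otherwise, it takes an odd parity from a shortest non-silent test. It repeatedly bisects the support, keeping an odd half, and returns the nonzero position so obtained. It reads $O(s)$ parities in total.

A *pattern for $i$* is a possible sequence of intervals in which, at each of at least $s/3$ steps, one test of length at least $i$ is marked. There are at most $9^s$ patterns.

**Claim 1:** *If the walk returns a value larger than $i$, it follows a pattern for $i$ whose marked tests are all silent.*

All tests of length at most $i$ are then silent. Hence every interval $(p,q]$ visited has $q\ge i$. Call a step bad if it has a silent test of length at least $i$. Every step at the leaf $i$ is bad. A step that is not bad moves up if $p\ge i$, and moves to the child containing $i$ if $p<i$. It therefore decreases the tree distance to the leaf $i$ by one. A bad step increases this distance by at most one. The initial distance is $a$, so at least $(s-a)/2\ge s/3$ steps are bad. This proves Claim 1.

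We next define the fingerprint. Let $t=\lceil\sqrt\ell\rceil$ and $h=\lceil\ell/\log_2t\rceil$, and let $k$ be minimal with $2^k\ge2^{30}\ell ht$. Then $k=O(\log\ell)$, and both $hk$ and $tk$ are $O(\ell)$. Place the bits of $v$, in order, at the leaves of a complete $t$-ary tree of depth $h$. Choose $\alpha_0,\dots,\alpha_{h-1}$ independently and uniformly in the field with $2^k$ elements. At a leaf $\nu$, let $H_\nu$ be its bit. At a node of depth $d<h$, let
$$H_\nu=\sum_{r=0}^{t-1}\alpha_d^{\,r}H_{\nu r},$$
where $\nu r$ denotes the $r$-th child. For fixed $\alpha$, every bit of $H_\nu$ is a parity of $v$. The bits at a node and its children form a *node window*. We include these windows for all $\alpha$.

Let $\nu_0,\dots,\nu_h$ be the path from the root to the leaf $i$. Let $C_d$ be the event that $H_{\nu_d}=0$ although some child of $\nu_d$ has a nonzero value.

**Claim 2:** *If $v_i=1$ has probability one, then for fixed $\alpha$*
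$$\Pr[H_{\nu_d}=0]\le\sum_{d'\ge d}\Pr[C_{d'}]. \tag{2}$$
*Moreover, the average over $\alpha$ of $\sum_d\Pr[C_d]$ is at most $2^{-30}/\ell$.*

Within one node window, $\Pr[H_{\nu_d}=0]\le\Pr[H_{\nu_{d+1}}=0]+\Pr[C_d]$. Summing gives (2). The parities at the children of $\nu_d$ do not depend on $\alpha_d$, so neither does their joint distribution. For each nonzero joint value, $H_{\nu_d}$ is a nonzero polynomial of degree less than $t$ in $\alpha_d$. The average of $\Pr[C_d]$ is therefore at most $t/2^k$. This proves Claim 2.

**Claim 3:** *Part (a) holds.*

Starting at the root, apply the walk to the string of $tk$ bits at the children of the current node. Move to the child containing the returned bit, or stop with output $\infty$ if there is none. On reaching a leaf, return its index.

Each step of the walk uses 30 independent uniformly random masks, truncated to the tested prefix. The same sequence $\rho$ of masks is used at every node. We take $s=O(\log\ell)$ steps, with $2^{-s}\le1/(2\ell h)$. By Claim 1, on any fixed nonzero string, the walk misses the first nonzero bit with probability at most $9^s2^{-10s}\le2^{-s}$.

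The seed $(\alpha,\rho)$ has $hk+O(stk)=O(\ell)$ bits, and a run reads $O(hs)=O(\ell)$ parities. Thus only $2^{O(\ell)}$ sets of parities can be read, and their list does not depend on $y$. We include the union of each such set with each node window as a window.

Fix the seed. Let $W_d$ be the event that the string at the children of $\nu_d$ is nonzero and the walk with masks $\rho$ misses its first nonzero bit. Consider an outcome $T$ with output larger than $i$. At some $\nu_d$, the run either stops or moves to the right of $\nu_{d+1}$. Conditional on $T$, either $W_d$ occurs or $H_{\nu_{d+1}}=0$. Applying (2) to the conditioned point gives
$$1\le\sum_d\big(\Pr[W_d\mid T]+\Pr[C_d\mid T]\big).$$
Summing over such $T$, weighted by their probabilities, gives $\Pr[j>i]\le\sum_d(\Pr[W_d]+\Pr[C_d])$. The distribution at the children of $\nu_d$ does not depend on $\rho$. Hence the average of this bound over the seed is at most $1/(2\ell)+2^{-30}/\ell\le1/\ell$.

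**Claim 4:** *Part (b) holds.*

Apply the walk directly to $v$, with $s=3\ell$. To test a prefix, replace the remaining bits by zero and read 30 random parities of the resulting $H_{\nu_0}$. The seed $\omega$ of a test consists of $\alpha$ and the 30 masks, and has $O(\ell)$ bits. We include the node windows for every prefix, and a window joining each test to the bits of its root. By Claim 2, at every point of a constant level of the linear relaxation with $v_i=1$, a test of length at least $i$ is silent with probability at most $\eta=2^{-29}$.

Choose the seeds of successive steps along a stationary random walk on a constant-degree expander. Let its symmetric transition matrix $M$ have all nontrivial eigenvalues at most $\lambda=2^{-15}$ in absolute value. A fixed power of an explicit expander suffices [12]. There are $2^{O(\ell)}$ seed sequences. For each of them, we include the parities read in each run, and those tested along each sequence of intervals, as windows.

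Fix a pattern for $i$. Let $f_r(\omega)$ indicate that the test marked at step $r$ is silent when its seed is $\omega$. Set $f_r=1$ at unmarked steps. Define vectors indexed by seeds by
$$g_0=1,\qquad g_r(\omega)=f_r(\omega)\,(Mg_{r-1})(\omega).$$
Their entries are functions of degree one. A bar denotes the average over $\omega$, and $\|g\|^2=\overline{g^2}$. The probability that all marked tests are silent is $\mathbb E_\mu[\bar g_s]$.

Write $Mg_{r-1}=\bar g_{r-1}+z$. For an indicator $f$, we have
$$2f\bar g^2+2z^2-f(\bar g+z)^2=f(\bar g-z)^2+2(1-f)z^2,$$
and the right-hand side is a sum of squares. At a marked step, (P3) and the bound for a single test give $\mathbb E_\mu[\bar f_r\bar g_{r-1}^2]\le\eta\,\mathbb E_\mu[\bar g_{r-1}^2]$. Further, $\|g_{r-1}\|^2-\bar g_{r-1}^2$ and $\lambda^2\|g_{r-1}\|^2-\|z\|^2$ are positive semidefinite quadratic forms in $g_{r-1}$. Therefore,
$$\mathbb E_\mu\|g_r\|^2\le(2\eta+2\lambda^2)\,\mathbb E_\mu\|g_{r-1}\|^2\le2^{-26}\,\mathbb E_\mu\|g_{r-1}\|^2 .$$
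At an unmarked step, this expectation does not increase, because $I-M^2$ is positive semidefinite. By the Cauchy–Schwarz inequality, $\mathbb E_\mu[\bar g_s]\le2^{-26s/6}\le18^{-s}$.

Finally, Claim 1 assigns a pattern to every outcome with $j>i$. The outcomes assigned to one pattern have total probability at most $18^{-s}$. Hence $\Pr[j>i]\le9^s18^{-s}\le2^{-\ell}$. $\square$

In (1), the position $i$ is fixed before the seed is drawn. In our applications, an overlooked difference is found only afterwards, at a position that depends on the run. Summing (1) over all positions would lose too much in case (a). The next result avoids this loss.

**Proposition 2.3.** *Run $\mathrm{FIRST}(y)$ at any point of the relevant relaxation, and let $j$ be its output. Continue with any inspection, which may depend on this run. The probability that it finds $i<j$ with $x_i\ne y_i$ is at most $2\delta$.*

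*Proof.* Afterwards, run $\mathrm{FIRST}(y)$ again with an independent seed, and let $j'$ be its output. If such an $i$ has been found, then $j'>i$ or $j'<j$.

The first event has probability at most $\delta$, by conditioning on everything before the second run and using (1). For the second event, (P2) shows that the distribution of $(j,j')$ is unchanged if we omit the intermediate inspection and reverse the order of the runs. A finite $j'$ exhibits a difference. Conditioning on that run and using (1) again gives $\Pr[j>j']\le\delta$. $\square$

We say that such a position $i$ *refutes* the run. To find refutations, we use the game of Karchmer and Wigderson [14]. To *install* a Boolean formula with fan-in two, we make each gate a quantity. Each root-to-leaf path, together with the children of its gates, becomes a window that enforces the rules of those gates. A formula of depth $a$ contributes size $2^{O(a)}$.

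**Lemma 2.4.** *Suppose that the output of an installed formula has been read as $1$, and that its value on a fixed string $y$ is $0$. An inspection of width one finds an input with $x_e\ne y_e$. If the formula is monotone, it finds one with $x_e=1$ and $y_e=0$.*

*Proof.* Start at the output, read the children of the current gate, and move to one whose value differs from its value on $y$. The gate rule ensures that there is one. At an AND or OR gate with read value $1$ and value $0$ on $y$, some child has these same two values. $\square$

## 3 Relaxations for Discrete Covering Sets

In this section, each block has finitely many options. We first construct a linear relaxation for several constraints, and then a semidefinite relaxation of fully polynomial size for one constraint. We use three published facts.

- Given $w\in\mathbb Q^d$ and an integer $M$, one can compute in polynomial time an integer vector $\bar w$, with $O(d^3+d^2\log M)$ bits per entry, such that $\bar w\cdot b$ and $w\cdot b$ have the same sign for all integer $b$ with $\|b\|_1<M$; see Frank and Tardos [10].
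- Sums and comparisons of $N^{O(1)}$ integers with $N^{O(1)}$ bits have polynomial-time constructible formulas of depth $O(\log N)$; see Wegener [22].
- The condition that at least $s$ of $N$ bits equal one has a polynomial-time constructible monotone formula of depth $O(\log N)$; see Ajtai, Komlós, and Szemerédi [1]. By repeating inputs, the same holds for positive integer weights of magnitude $N^{O(1)}$.

**Theorem 3.1.** *Let $Z_1,\dots,Z_n$ be finite sets with $N\ge2$ options in total, and let*
$$F=\Big\{b\in\prod_{i=1}^nZ_i\;\Big|\;\sum_{i=1}^na_{ki}(b_i)\ge r_k,\ k=1,\dots,m\Big\}$$
*be nonempty, with rational data. Identify $b$ with its incidence vector in $\{0,1\}^N$. For $0<\varepsilon<1$, there is a polytope $P\supseteq F$ with a linear extended formulation of size $f(m,\varepsilon)\,N^{O(m^3/\varepsilon)}$, for some function $f$, such that*
$$\min_Pc\ge(1-\varepsilon)\min_Fc \tag{3}$$
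*for every objective $c(b)=\sum_ic_i(b_i)$ that satisfies:*

*(A1) each $c_i$ is non-negative and vanishes at some option;*

*(A2) for all $o,o'\in Z_i$, there is $o''\in Z_i$ with $c_i(o'')\le c_i(o)+c_i(o')$ and $a_{ki}(o'')\ge\max\{a_{ki}(o),a_{ki}(o')\}$ for all $k$.*

*If $m=1$, then (3) holds for every non-negative $c$. The formulation can be constructed in time polynomial in its size bound and the input length.*

We call $o''$ a *merge* of $o$ and $o'$. In Section 4, it will be the coordinatewise maximum of two points. When $m=1$, the option with the larger weight is a merge, and (A1) is obtained by subtracting the minimum cost in each block. The statement for $m=1$ therefore follows from the general one.

The proof inspects a fractional point in rounds. Each round either finds a new expensive block or reaches a situation in which rounded weights suffice.

*Proof.* Set $R=\lceil2m^2/\varepsilon\rceil$, $\theta=1/R$, $\ell=\max\{\lceil\log_2N\rceil,\lceil8R^2/\varepsilon\rceil\}$, and $\delta=1/\ell$.

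We first rewrite each row in binary variables. Sort the distinct values of $a_{ki}$ on $Z_i$, and create an *item* for each gap between consecutive values. Its weight is the length of the gap. An option *owns* the items below its value. Suppressing the row index, the row becomes
$$w\cdot x\ge D,$$
where $x$ lists the owned items and has length $N'\le N$. By [10], we may assume that $D$ and the positive weights are integers with $N^{O(1)}$ bits. Order the items so that $w_1\ge\dots\ge w_{N'}$. A merge owns every item owned by either of the merged options.

For $j\le N'$, define
$$q_j=w_j/N^2,\qquad\sigma_j(x)=\sum_{e\ge j}\lceil w_e/q_j\rceil x_e\in\{0,\dots,N^3\},$$
and set $q_{N'+1}=\sigma_{N'+1}=0$. Then
$$q_j\sigma_j(x)-Nq_j\le\sum_{e\ge j}w_ex_e\le q_j\sigma_j(x). \tag{4}$$

We use the following windows.

1. For each block, one window contains $b_i$ and the item bits that it determines.
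2. For each row, we include the windows of Theorem 2.2(a).
3. For each row, index $j$, and block $i$, one window contains $b_i$ and the partial sums of $\sigma_j$ over the first $i-1$ and the first $i$ blocks. It enforces their difference. The first partial sum is zero, and the last is the quantity $\sigma_j$.
4. For each row, index $j$, and possible value $\sigma$, we install two formulas of depth $O(\log N)$. The first, $M_{j,\sigma}$, is monotone and expresses $\sigma_j(x)\ge\sigma$. The second, $G_{j,\sigma}$, expresses $\sum_{e<j}w_ex_e\ge D-q_j\sigma$. A further window requires both outputs to be one when $\sigma_j=\sigma$. This is valid on $F$ by (4).

The system has size $m\,2^{O(\ell)}$. Let $P$ be the projection of $\mathrm{LP}_K$ onto the distributions of the $b_i$, with $K=O(mR)$. It contains $F$ and has the stated size.

**Claim 1:** *For any row and any binary $y$ with $w\cdot y<D$, an inspection of width $O(1)$ finds an item with $x_e=1$ and $y_e=0$, except with probability at most $2\delta$.*

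Run $\mathrm{FIRST}(y)$. If it returns $\infty$, then Lemma 2.4 applied to $G_{N'+1,0}$ refutes the run. If it returns $j$ with $x_j=1$, we are done. Otherwise, $x_j=0$ and $y_j=1$. Let $y'$ be $y$ with bit $j$ cleared, and read the value $\sigma$ of $\sigma_j$.

If $\sigma>\sigma_j(y')$, apply Lemma 2.4 to $M_{j,\sigma}$. It finds $e$ with $x_e=1$ and $y'_e=0$. Since $x_j=0$, we have $e\ne j$, and so $y_e=0$.

If $\sigma\le\sigma_j(y')$, then (4) and $Nq_j\le w_j$ give $q_j\sigma\le\sum_{e\ge j}w_ey_e$. Hence $\sum_{e<j}w_ey_e<D-q_j\sigma$. Lemma 2.4 applied to $G_{j,\sigma}$ then refutes the run.

Thus every failure leads to a refutation, and Claim 1 follows from Proposition 2.3.

Now fix $c$ and $\mu\in\mathrm{LP}_K$. If $\min_Fc=0$, there is nothing to prove, so scale $c$ to make $\min_Fc=1$. Let $C=\mathbb E_\mu[c]$. We may assume that $C\le1$.

We perform at most $R$ rounds. At the start of a round, we have read the options of a set $I$ of blocks, each of which costs more than $\theta$. Initially $I$ is empty. Define a reference choice $\beta$ as follows. For $i\in I$, let $\beta_i$ be the option read. For $i\notin I$, choose for each row a heaviest option of cost at most $\theta$, and merge these $m$ options. Then $c_i(\beta_i)\le m\theta$, and every option that owns an item not owned by $\beta_i$ costs more than $\theta$. In each row, let $y$ be the item string of $\beta$.

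*Step 1.* If $\beta$ violates a row, apply Claim 1 to that row and go to Step 5.

*Step 2.* In each row, let $X=w\cdot y-D\ge0$. Call an item *heavy* if its weight exceeds $X$, and let $j$ be such that the heavy items are those before $j$. Read the value $\sigma$ of $\sigma_j$ in each row. If $G_{j,\sigma}(y)=0$ in some row, use Lemma 2.4 to find a heavy item on which $x$ and $y$ differ, and go to Step 4.

*Step 3.* Run $\mathrm{FIRST}(y)$ independently in every row. If no run returns a heavy item, end the whole inspection. We call this a *quiet stop*.

*Step 4.* We have a heavy item $e$ with $x_e\ne y_e$. If $x_e=1$, go to Step 5. Otherwise, clearing bit $e$ makes $y$ violate its row. Apply Claim 1 to the resulting string. The item found is different from $e$.

*Step 5.* If Claim 1 failed, end the inspection. Otherwise, we have an item owned by some $b_i$ but not by $\beta_i$. Read $b_i$. Then $i\notin I$ and $c_i(b_i)>\theta$. Add $i$ to $I$.

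The total width is $O(mR)$, and the probability of failure is at most $2R\delta$. If all rounds are completed, the options read cost at least one. It remains to analyze quiet stops.

Fix a history $T$ that has reached the start of Step 3. In every row,
$$\sum_{e<j}w_ey_e\ge D-q_j\sigma. \tag{5}$$
Let $\gamma_i$ be a cheapest option that owns all heavy items of $\beta_i$, in all rows. Put $\Gamma=\sum_ic_i(\gamma_i)$ and $\kappa_i=c_i(\gamma_i)/\max\{1,\Gamma\}$, so that $\sum_i\kappa_i\le1$. Define a surcharge $s(b)=\sum_is_i(b_i)$ by
$$s_i(o)=\begin{cases}1&\text{if $o$ owns a heavy item that $\beta_i$ does not,}\\ 0&\text{if $o$ and $\beta_i$ own the same heavy items,}\\ \kappa_i&\text{otherwise.}\end{cases}$$

**Claim 2:** *Let $b\in\prod_iZ_i$ agree with $\beta$ on $I$ and have the rounded sum $\sigma$ read in each row. Then $c(b)+s(b)\ge1-m^2\theta$, whether or not $b$ is feasible.*

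This is clear if the first case of the surcharge occurs. It is also clear if $\Gamma>1$, since each block contributes at least $\kappa_i$. Otherwise, merge $b_i$ with $\gamma_i$ in every block where the third case occurs. The resulting choice costs at most $c(b)+s(b)$. It owns the items of $b$ and the heavy items of $\beta$. By (4) and (5), its weight in each row is at least
$$D-Nq_j\ge D-X/N .$$

Suppose that it violates a row. Its weight in that row is then more than $X$ below that of $\beta$. In some block $i$, the option $\beta_i$ is therefore heavier by more than $X/N$, and this block is not in $I$. Merging with $\beta_i$ repairs the row, costs at most $m\theta$, and decreases no other row. After at most $m$ repairs, the choice is feasible and costs at least one. This proves Claim 2.

Condition on an outcome that ends in a quiet stop after $T$. For each block, the $m$ relevant windows of type 3 give a joint distribution of its option and the vectors of partial sums before and after it. Consecutive distributions agree on their common vector. We can therefore join them into a Markov chain. This gives a true distribution on choices that satisfy the hypothesis of Claim 2, with the same block marginals. Hence the conditional expectation of $c+s$ is at least $1-m^2\theta$.

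**Claim 3:** *The expected surcharge over all quiet stops is at most $R\delta(1+R)$.*

If $s_i(o)>0$, then $o$ differs from $\beta_i$ on a heavy item. A quiet stop requires the run in that row to overlook this item. Conditioning on $T$ and $b_i=o$, and using (1), gives
$$\Pr[\text{quiet stop in this round},\ b_i=o\mid T]\le\delta\Pr[b_i=o\mid T].$$
Given $T$, the blocks in $I$ have no surcharge. In the other blocks, an option in the first case of the surcharge costs more than $\theta$. Hence $\mathbb E[s\mid T]\le1+\mathbb E[c\mid T]/\theta$. Histories belonging to the same round are disjoint, so each round contributes at most $\delta(1+C/\theta)\le\delta(1+R)$. This proves Claim 3.

Averaging over all outcomes now yields
$$C\ge(1-2R\delta)(1-m^2\theta)-R\delta(1+R)\ge1-\frac\varepsilon2-4R^2\delta\ge1-\varepsilon.\qquad\square$$

**Corollary 3.2.** *Fix $0<\varepsilon<1$. For non-negative rational $a$ and rational $r$, a nonempty set $\{x\in\{0,1\}^n\mid a\cdot x\ge r\}$ has a linear extended relaxation of size $O_\varepsilon(n^{O(1/\varepsilon)})$, constructible in polynomial time, that satisfies (3) for all $c\ge0$.* $\square$

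Thus every valid inequality with non-negative coefficients holds on the relaxation after its right-hand side is multiplied by $1-\varepsilon$. This includes all knapsack cover inequalities.

We next use the smaller error in Theorem 2.2(b). It removes $\varepsilon$ from the exponent and allows the blocks to interact. The proof follows the classical dynamic program over rounded costs [11], with each comparison of weights carried out by $\mathrm{FIRST}$.

**Theorem 3.3.** *Consider a rooted tree in which each node has at most two children. Each node $\nu$ has a finite set $Z_\nu$ of options with rational weights $a_\nu$, and each edge has a list of compatible pairs of options. Let $N$ be the total number of options and let $r$ be rational. Assume that the set $F$ of compatible choices $b$ with $\sum_\nu a_\nu(b_\nu)\ge r$ is nonempty.*

*For $0<\varepsilon<1$, there is a convex set $P\supseteq F$ with a semidefinite extended formulation of size $(N/\varepsilon)^{O(1)}$ such that, for every non-negative $c(b)=\sum_\nu c_\nu(b_\nu)$,*
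$$\min_Pc\ge(1-\varepsilon)\min_Fc\qquad\text{and}\qquad\max_Pc\le(1+\varepsilon)\max_Fc .$$
*The formulation can be constructed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Delete the options that occur in no feasible choice. They can be identified by maximizing weight over the tree. By [10] and a shift at each node, assume that the weights are non-negative integers whose sums have at most $B=N^{O(1)}$ bits. Let $n$ be the number of nodes, and put $M=\lceil(n+1)/\varepsilon\rceil$ and $W=nM+1$. Choose $\ell=O(\log(2N/\varepsilon))$ such that $2^\ell\ge B$ and $\delta=2^{-\ell}$ satisfies
$$36(n+1)(W+1)^4\delta\le1. \tag{6}$$

Let $s_\nu$ be the weight chosen in the subtree of $\nu$. If $\nu'$ and $\nu''$ are its children, then
$$s_\nu=a_\nu(b_\nu)+s_{\nu'}+s_{\nu''}. \tag{7}$$
Terms for missing children are omitted throughout. The quantities include each $b_\nu$ and the bits of each $s_\nu$, with the most significant bit first. We use a window for each node and each compatibility list, and the windows of Theorem 2.2(b) for each $s_\nu$.

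A prefix of a binary expansion specifies a dyadic interval of integers. For each $\nu$, each $o\in Z_\nu$, and each triple of prefix lengths, we install a formula in the corresponding leading bits. It states that the three intervals contain a solution of (7) with $b_\nu=o$. This amounts to two comparisons between sums of endpoints, so depth $O(\log N)$ suffices. A window requires the output to be one when $b_\nu=o$. At the root, for each prefix length, we likewise require that the interval contain an integer that is at least $r$.

These requirements are valid on $F$. Let $P$ be the projection of $\mathrm{SDP}_K$ onto the distributions of the $b_\nu$, for a sufficiently large absolute constant $K$.

To *compare* $s_\nu$ with a fixed $B$-bit integer $\pi$, run $\mathrm{FIRST}$ against the expansion of $\pi$. A finite output $j$ asserts that the first $j-1$ bits agree and that bit $j$ differs. The output $\infty$ asserts equality. In either case, the run asserts a dyadic interval on which the truth value of $s_\nu>\pi$ is constant. We take this value as the answer.

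**Claim 1:** *Read the options at $\nu$ and its children, and perform at most six comparisons on $s_\nu,s_{\nu'},s_{\nu''}$. Except with probability $12\delta$, the answers are simultaneously correct for some integers satisfying (7). The analogous statement holds at the root for the condition $s_\nu\ge r$.*

Suppose that they are not. If two asserted intervals for one number are disjoint, they prescribe different values for some bit. Reading that bit contradicts one of them. Otherwise, the intervals for each number are nested. Take the smallest for each number, or the full range if there is none. The corresponding installed formula is false on the asserted bits. Lemma 2.4 again finds a bit that contradicts an assertion.

This bit is not the one returned by the run in question, since that bit was read. It is therefore an earlier difference and refutes the run. Proposition 2.3, applied to each run, proves Claim 1.

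**Claim 2:** *If all $c_\nu$ take values in $\{0,\dots,M\}$, then $\min_Pc\ge\min_Fc-1$.*

Let $V_\nu(o,s)$ be the least cost of a compatible choice on the subtree of $\nu$ with option $o$ at $\nu$ and weight at least $s$. Set it to $W$ if there is none. This function is nondecreasing in $s$. For compatible options and any integers satisfying (7),
$$V_\nu(b_\nu,s_\nu)\le c_\nu(b_\nu)+V_{\nu'}(b_{\nu'},s_{\nu'})+V_{\nu''}(b_{\nu''},s_{\nu''}). \tag{8}$$

For $0\le p<W$, the condition $V_\nu(o,s)>p$ either holds for all $B$-bit integers $s$ or has the form $s>\pi$. Let $A_{\nu,p}\in\{0,1\}$ be the answer obtained by reading $b_\nu$ and, if necessary, performing this comparison with its own seed. For fixed seeds, $A_{\nu,p}$ has bounded degree. Set $A_{\nu,-1}=1$ and $A_{\nu,W}=0$, and define
$$J_{\nu,p}=A_{\nu,p-1}-A_{\nu,p},\qquad\widehat V_\nu=\sum_{p=0}^Wp\,J_{\nu,p}.$$
Since $\sum_pJ_{\nu,p}=1$, we have the identity
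$$c_\nu+\widehat V_{\nu'}+\widehat V_{\nu''}-\widehat V_\nu=\sum_{p,p',p''}J_{\nu,p}J_{\nu',p'}J_{\nu'',p''}\,(c_\nu+p'+p''-p). \tag{9}$$

Each summand involves at most six comparisons. If their answers are correct for integers satisfying (7), each factor $J$ indicates the corresponding value of $V$. The summand is then non-negative by (8). In all cases, its absolute value is at most $3W$. By Claim 1, the expectation of (9), averaged over the seeds, is at least $-36(W+1)^4\delta$.

At the root, $V_\nu(o,s)\ge\min_Fc$ whenever $s\ge r$. The same argument, applied to $\sum_pJ_{\nu,p}(p-\min_Fc)$, bounds the expectation of $\widehat V_\nu-\min_Fc$ below by the same amount. Adding these $n+1$ inequalities cancels every $\widehat V_\nu$. Claim 2 follows from (6).

For minimization, the case of optimum zero is trivial. Otherwise, scale the optimum to one and apply Claim 2 to $\lfloor M\min\{c_\nu,1\}\rfloor$. Every feasible choice has rounded cost at least $M-n$. Hence $\min_Pc\ge(M-n-1)/M\ge1-\varepsilon$.

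For maximization, every remaining option costs at most the optimum. We may therefore scale so that the optimum is one and $c_\nu\le1$. Apply Claim 2 to $\lfloor M(1-c_\nu)\rfloor$. It gives $M(n-\max_Pc)\ge M(n-1)-n-1$, and hence $\max_Pc\le1+\varepsilon$. $\square$

In particular, both the minimum and the maximum knapsack problems have objective-independent semidefinite relaxations of size $(n/\varepsilon)^{O(1)}$ with relative error $\varepsilon$ for non-negative objectives.

## 4 Relaxations for Polynomial Covering Sets over a Hypercube

We now return to nonlinear sets. Consider
$$S=\{z\in[l,u]\mid p_k(z)\ge r_k\ (k=1,\dots,m),\ z_j\in\mathbb Z\ (j\in J)\},$$
where the data are rational, $0\le l\le u$, and the polynomials $p_k$ have non-negative coefficients. Let $L$ be the input length, with exponents written in unary. The *interaction graph* joins two variables if they occur in a common monomial.

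**Theorem 4.1.** *Let $S$ be nonempty and let $0<\varepsilon<1$. In each case below, one can construct a convex set $P$ with $S\subseteq P\subseteq[l,u]$ and*
$$\min_{z\in P}c\cdot(z-l)\ge(1-\varepsilon)\min_{z\in S}c\cdot(z-l)\qquad\text{for all }c\ge0. \tag{10}$$

*(a) Suppose that the variables are partitioned into blocks of at most $d$ variables and that each monomial involves only one block. For fixed $d$, $m$, and $\varepsilon$, the set $P$ has a linear extended formulation whose size and construction time are polynomial in $L$.*

*(b) Suppose that $m=1$ and that the interaction graph has treewidth at most $d$. For fixed $d$, the set $P$ has a semidefinite extended formulation whose size and construction time are polynomial in $L$ and $1/\varepsilon$.*

The proof passes to a geometric grid. Coordinates near zero need care: rounding them up can be costly, while rounding them down can destroy feasibility.

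*Proof.* Round the bounds of integer variables inward, translate so that $l=0$, and eliminate fixed variables. Each monomial involves a bounded number of variables. Hence these operations preserve polynomial input length, as well as the non-negative coefficients and the structural assumptions. Move constant terms to the right-hand sides. If no terms remain, take $P$ to be the box. We may assume that $1/\varepsilon$ is an integer, and we write $\gamma=1+\varepsilon$.

Let $M$ be the total number of terms. Let $Q$ be a common denominator of the $r_k$ and of the values of all terms when the continuous variables are at their upper bounds and the integer variables equal one. Let $\Delta$ be the largest degree, and let $\Lambda\ge1$ bound all coefficients and upper bounds. Put
$$\tau=\frac{\varepsilon}{M^2Q},\qquad\eta=\frac{\tau}{\Lambda^{\Delta+1}}.$$
If a term has value at least $\tau$, then each of its variables is at least $\eta$.

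The grid of a continuous variable consists of zero and the numbers $u_j,\,u_j/\gamma,\,u_j/\gamma^2,\dots$, ending with the first that is at most $\eta$. For an integer variable, we take the floors of these numbers. The grids have size and encoding length polynomial in $L$ and $1/\varepsilon$.

**Claim:** *For every $z\in S$, there is a grid point $\hat z\in S$ with $\hat z\le\gamma^2z$.*

Round each integer coordinate up to its grid. This multiplies it by at most $\gamma$. Set a continuous coordinate to zero if it is less than $\eta$. Otherwise, replace it by the smallest grid value that is at least $\min\{u_j,\gamma z_j\}$. Then $\hat z\le\gamma^2z$. No term of value at least $\tau$ decreases, and the other terms together lose at most $M\tau$.

Fix a row. Call a term *saturated* if all its continuous variables are at their upper bounds in $\hat z$. Saturated terms do not decrease, and their values at $\hat z$ are integer multiples of $1/Q$.

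Suppose first that an unsaturated term has value at least $M\tau/\varepsilon$ at $z$. None of its variables decreases, and one increases by a factor of at least $\gamma$. The term gains at least $M\tau$, so the row remains satisfied.

Otherwise, the unsaturated terms sum to less than $M^2\tau/\varepsilon=1/Q$ at $z$. The saturated terms then sum to more than $r_k-1/Q$ at $\hat z$, and therefore to at least $r_k$. This proves the claim.

In case (a), let $Z_i$ be the product of the grids in block $i$. Every non-negative linear objective satisfies (A1), because $0\in Z_i$. It satisfies (A2) with the coordinatewise maximum as the merge. We apply Theorem 3.1.

In case (b), compute a tree decomposition of width at most $d$ in which each node has at most two children [7]. The options at a node are the grid assignments to its bag. Two options are compatible if they agree on common variables. Assign each term of the constraint, and each variable of the objective, to one bag containing it. We apply Theorem 3.3.

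In either case, taking expected coordinates gives a convex set $\widehat P$ that contains all feasible grid points and satisfies $\min_{\widehat P}c\cdot z\ge(1-\varepsilon)\min_Sc\cdot z$. Define
$$P=\{z\in[0,u]\mid\gamma^2z\ge\hat z\text{ for some }\hat z\in\widehat P\}.$$
By the claim, $S\subseteq P$. Moreover, (10) holds with the factor $(1-\varepsilon)/\gamma^2\ge1-3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. $\square$

Taking blocks $(x_i,y_i)$ gives the set studied in Theorem 3.7 of [20].

**Corollary 4.2.** *Consider a nonempty bilinear covering set*
$$\Big\{(x,y)\in\mathcal B\;\Big|\;\sum_{i=1}^n(a_ix_iy_i+b_ix_i+c_iy_i)\ge r\Big\},$$
*where $\mathcal B$ is a box in the non-negative orthant and all data are non-negative rationals. Any of the variables may be required to be integer. Relaxations satisfying (10) can be constructed as linear programs of polynomial size for fixed $\varepsilon$, and as semidefinite programs of size polynomial in $L$ and $1/\varepsilon$.* $\square$

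The error in (10) is measured from the lower corner of the box. The guarantee therefore keeps its strength on the small boxes produced by branching, including those whose lower corner is nearly feasible.

## 5 Conclusions

We have shown that upper bounds do not prevent compact, nearly exact convexification of separable covering constraints for non-negative objectives. For fixed accuracy, block dimension, and number of constraints, linear formulations of polynomial size suffice. For one constraint of bounded treewidth, semidefinite formulations of fully polynomial size suffice. Both results rest on a comparison procedure whose error can be bounded at fractional points.

The exponents in our constructions are large, and we make no claim of computational competitiveness. Finding smaller formulations is a natural next step. We also leave open whether, for a single constraint, linear formulations can have size polynomial in both the input length and $1/\varepsilon$.

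## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3, 1983.

[2] M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. In *Proceedings of STOC*, 1987.

[3] A. Bazzi, S. Fiorini, S. Huang, and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. *Theory of Computing*, 14, 2018.

[4] D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36, 2008.

[5] D. Bienstock and B. McClosky. Tightening simple mixed-integer sets with guaranteed bounds. *Mathematical Programming*, 133, 2012.

[6] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28, 2018.

[7] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25, 1996.

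[8] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 2000.

[9] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

[10] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

[11] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22, 1975.

[12] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22, 1981.

[13] X. Gu, S. S. Dey, and J.-P. P. Richard. Lifting convex inequalities for bipartite bilinear programs. *Mathematical Programming*, 197, 2023.

[14] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3, 1990.

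[15] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11, 2001.

[16] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39, 1992.

[17] D. Pritchard. An LP with integrality gap $1+\varepsilon$ for multidimensional knapsack. Preprint, 2010.

[18] A. Santana and S. S. Dey. The convex hull of a quadratic constraint over a polytope. *SIAM Journal on Optimization*, 30, 2020.

[19] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

[20] M. Tawarmalani, J.-P. P. Richard, and K. Chung. Strong valid inequalities for orthogonal disjunctions and polynomial covering sets. Krannert Working Paper 1213, Purdue University, 2008.

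[21] M. Van Vyve and L. A. Wolsey. Approximate extended formulations. *Mathematical Programming*, 105, 2006.

[22] I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.
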